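# Near-Centralized Multi-task Estimation over Adaptive Networks of Tapped Delay Lines with Polylogarithmic Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial diffusion lowers the communication load of a multi-task adaptive network by sending $M$ of the $L$ filter coefficients per iteration. We ask how large $M$ must be for the network to perform almost as well as a fusion center. The network has $N$ nodes, diameter $D$ and $Q$ tasks. Its regressors are tapped delay lines that start from rest and are driven by arbitrary signals. The noise is white, the noise variances and the correlation between tasks are known, and the links carry real numbers without error. Let $\kappa$ be a known bound on the eigenvalue spread of the pooled, regularized normal matrix.

We give a strategy with $M=O(\varepsilon^{-1}Q\log(e\kappa)\log L\,\log(QL/\beta))$. At any given time, with probability at least $1-\beta$, its error covariance at every node is at most $1+\varepsilon$ times that of centralized recursive least squares $O(D\log N)$ iterations earlier. Conversely, for $\kappa\ge3$, a linear strategy that delivers all $Q$ estimates with this accuracy needs, in the worst case, either $M=\Omega(\varepsilon^{-1}Q\log\kappa)$ or a delay of order $QL/M$. The main tool is a theorem on Toeplitz matrices: $O(\log(e\kappa)\log L)$ random superpositions of any number of such delay lines preserve their pooled normal matrix within a constant factor.

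## I. Introduction

The nodes of an adaptive network estimate unknown parameter vectors from streaming data, and improve their estimates by exchanging information with their neighbors. Diffusion strategies are the standard way to organize this exchange [1]. In a multi-task network the nodes form clusters, and different clusters estimate different but related vectors [2].

A diffusion node with an $L$-tap filter transmits $L$ numbers per iteration, which is expensive for long filters. Partial diffusion transmits only $M$ of them [3], [4]. Gogineni and Chakraborty [5] combined it with the multi-task affine projection algorithm (APA) on tapped delay lines. Their aim was a network with a low communication load that is also robust to correlated inputs. They analyzed the algorithm under an independence assumption and observed a trade-off between $M$ and the estimation performance. How much of this trade-off is unavoidable was left open.

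Other work does not settle the question. Compressed diffusion has been analyzed for small step sizes [6]. The strategy of [7] attains the centralized error covariance as time tends to infinity. Distributed least-squares methods exchange full vectors [8] or full normal matrices [9]. For unstructured data, least squares requires a number of bits that is quadratic in the dimension [10], [11]. None of these results uses the shift structure of a delay line. Sketching methods that do use it, such as [12], concern the low-rank approximation of a single Toeplitz matrix.

In this paper we show that, for delay lines that start from rest, the shift structure removes most of the trade-off. Under the model of Section II we prove the following.

- With $\varepsilon^{-1}Q\log(e\kappa)$ numbers per iteration, up to two logarithmic factors, every node follows the centralized learning curve within a factor $1+\varepsilon$, with high probability (Theorem 1). The delay depends only on the network. The result covers the transient, and it needs no stationarity or temporal independence of the inputs.
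- For linear strategies that deliver all tasks with a short delay, the factor $\varepsilon^{-1}Q\log\kappa$ is necessary. Without the shift structure, the product of load and delay must be of order $QL$, even when $\kappa=1$ (Theorem 3).
- Any number of delay lines can be replaced by $O(\log(e\kappa)\log L)$ random superpositions with nearly the same normal matrix (Theorem 2). In general, $\log_4\kappa$ delay lines are needed, however they are chosen (Proposition 1).

Several ingredients are borrowed. Random superposition of experiments is used in inverse problems [13]. Exact gradients with a sketched Hessian are used in [14], and our dyadic schedule is a form of the logarithmic method [15]. Lemma 1 rests on the shift identity behind fast recursive least squares (RLS) [16]. The proof of Theorem 2 uses the reproducing kernel thesis for Hankel operators [17], [18], as in work on the discrete Weiss conjecture [19]. It also uses Buchholz's pairing argument [20] and matrix concentration [21]. A qualitative relative of the trace bound (8) is due to Gamal' [22]. To our knowledge, Lemma 2 and the theorems built on it are new.

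## II. Multi-task Learning and Problem Formulation

A connected network with $N\ge2$ nodes and diameter $D$ is divided into clusters $\mathcal C_1,\dots,\mathcal C_Q$. At time $t\ge1$, node $k\in\mathcal C_q$ observes an input sample $u_k(t)$ and the response

$$d_k(t)=\mathbf u_k^T(t)\,w_q^\star+v_k(t),\qquad \mathbf u_k(t)=[u_k(t),\dots,u_k(t-L+1)]^T, \tag{1}$$

where $L\ge2$. Taps are numbered $0,\dots,L-1$. We make four assumptions.

- **A1.** The inputs are arbitrary real sequences, not known in advance, with $u_k(t)=0$ for $t\le0$. Random inputs that are independent of everything else are covered by conditioning.
- **A2.** The noise has zero mean and is uncorrelated across nodes, across time and with the tasks. Each node knows its noise variance and scales its data to make it one.
- **A3.** The vector $w^\star=\mathrm{col}\{w_1^\star,\dots,w_Q^\star\}$ has zero mean and covariance $(\Gamma\otimes I_L)^{-1}$, where $\Gamma\succ0$ is a known $Q\times Q$ matrix.
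- **A4.** In each iteration a node broadcasts at most $M$ real numbers, which its neighbors receive without error. A spanning tree of depth at most $D$ is fixed in advance.

The usual quadratic multi-task regularizer [2] is obtained by taking $\Gamma$ to be a weighted Laplacian of the cluster graph plus a positive multiple of the identity.

Define

$$G_q(n)=\sum_{k\in\mathcal C_q}\sum_{t\le n}\mathbf u_k(t)\mathbf u_k^T(t),\qquad b_q(n)=\sum_{k\in\mathcal C_q}\sum_{t\le n}\mathbf u_k(t)d_k(t),$$

$$H(n)=\Gamma\otimes I_L+\mathrm{diag}\{G_q(n)\},\qquad b(n)=\mathrm{col}\{b_q(n)\},\qquad P(n)=H(n)^{-1}. \tag{2}$$

Thus $H(n)=\Gamma\otimes I_L$ for $n\le0$. The centralized RLS estimate $\hat w(n)=P(n)b(n)$ is the best linear estimate of $w^\star$. By the orthogonality principle, every estimate $w$ that is linear in the responses up to time $n$ satisfies

$$E\,(w^\star-w)(w^\star-w)^T=P(n)+E\,(\hat w(n)-w)(\hat w(n)-w)^T. \tag{3}$$

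A strategy is *linear* if, for fixed inputs and fixed random choices, all its messages and estimates are linear in the responses. Full and partial diffusion LMS, APA and RLS are linear, so none of them can improve on $P(n)$.

We write $\mathrm{cond}\,H$ for the eigenvalue spread $\lambda_{\max}(H)/\lambda_{\min}(H)$, and $\pm X\preceq Y$ for $-Y\preceq X\preceq Y$. Logarithms are natural unless a base is shown.

### A. Superposed signals

The nodes can add one scalar each by passing partial sums up the tree and the total back down. With pipelining, one such sum can start in every iteration, and its result reaches all nodes $2D$ iterations later. We call this a *lane*. A lane costs each node two numbers per iteration. On $M_0$ lanes, a sum of $p$-vectors takes at most $p/M_0+2D+1$ iterations.

Let $\Omega=[\omega_{ik}]$ be an $r\times N$ matrix with independent $\mathcal N(0,1/r)$ entries. Node $k$ draws its own column once. On $2Qr$ lanes the network forms

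$$\tilde u_{q,i}(t)=\sum_{k\in\mathcal C_q}\omega_{ik}u_k(t),\qquad \tilde d_{q,i}(t)=\sum_{k\in\mathcal C_q}\omega_{ik}d_k(t),\qquad i=1,\dots,r.$$

Superposition commutes with delay. Hence these signals obey (1), with noise $\tilde v_{q,i}=\sum_{k\in\mathcal C_q}\omega_{ik}v_k$, and they act as $r$ virtual nodes in each cluster. Let $\tilde G_q$, $\tilde H$ and $\tilde b$ be the quantities (2) for the virtual nodes. Every node can compute them.

### B. Multi-task estimation with partial exchange

The virtual nodes alone do not give an efficient estimate, since they average over too few noise samples. We use them to decide which components of the true gradient are worth transmitting.

For $0\le m<n$ and $\tau>0$, let $\mathcal V(\tau)$ be the span of the generalized eigenvectors

$$[\tilde H(n)-\tilde H(m)]\,x=\nu\,\tilde H(m)\,x\qquad\text{with }\nu>\tau.$$

These subspaces grow as $\tau$ decreases. Let $V$ be a basis matrix of $\mathcal V(\tau)$, computed by the same rule at all nodes, and put

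$$\tilde K(\tau)=V\,(V^T\tilde H(n)V)^{-1}V^T,$$

with $\tilde K(\tau)=0$ if the subspace is trivial.

> **Algorithm 1: Refine$(m,n,w)$**
>
> 1. Set $w\leftarrow w+\tilde K(2^S)\,[\tilde b(n)-\tilde H(n)w]$.
> 2. For $\tau=2^{S-1},\dots,2,1,\theta,\theta$ in this order, set $w\leftarrow w+\tilde K(\tau)\,[b(n)-H(n)w]$.
> 3. Return $w$.

Step 1 needs no further communication. Each of the $S+2$ updates in Step 2 needs only $V^T[b(n)-H(n)w]$. Apart from the known term $V^T(\Gamma\otimes I_L)w$, this is a sum over the nodes of locally computable vectors of length $\dim\mathcal V(\tau)$.

Given $\varepsilon\in(0,1]$, $\beta\in(0,1)$ and $\kappa\ge1$, the parameters are

$$J=\lceil\log_2L\rceil,\quad S=\lceil\log_2 2N\rceil,\quad \theta=\frac{\varepsilon}{64(J+1)},\quad T_j=2^{j+1}(2D+1)(S+3),$$

$$r=\Big\lceil \frac{C_0}{\theta}\log(e\kappa)\log\frac{QL}{\beta}\Big\rceil,\qquad M_0=\Big\lceil\frac{208\,Q\log(e\kappa)}{\theta}\Big\rceil, \tag{4}$$

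where $C_0$ is a sufficiently large absolute constant. Let $[t]_j=\max\{0,\;T_j(\lfloor t/T_j\rfloor-1)\}$. Then $[t]_j>t-2T_j$, and $[t]_j+T_j\le t$ unless $[t]_j=0$.

> **Algorithm 2: Multi-task estimation with partial exchange**
>
> Form the superposed signals in every iteration. Run levels $j=0,\dots,J$ in parallel, each on $M_0$ lanes, starting from $w_j(0)=0$. At every positive multiple $n$ of $T_j$, level $j$ begins to compute
>
> - $w_j(n)=\mathrm{Refine}(0,n,0)$ if $j=J$;
> - $w_j(n)=\mathrm{Refine}(m,n,w_{j+1}(m))$ with $m=[n]_{j+1}$ if $j<J$.
>
> A call that is unfinished after $T_j$ iterations is abandoned and returns its input. At time $t$, every node outputs $w(t)=w_0([t]_0)$.

## III. Performance Analysis of Multi-task Estimation with Partial Exchange

This section proves the main result.

**Theorem 1.** *Assume A1–A4. Algorithm 2 is a linear strategy with*

$$M=4Qr+2(J+1)M_0=O\Big(\frac{Q\log(e\kappa)}{\varepsilon}\,\log L\,\log\frac{QL}{\beta}\Big).$$

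*Let $\Delta=2T_0=O(D\log N)$. Fix a time $t$ such that $\mathrm{cond}\,H(n)\le\kappa$ for $t-4L\Delta\le n\le t$. Then, with probability at least $1-\beta$ over $\Omega$,*

$$E\big[(w^\star-w(t))(w^\star-w(t))^T\,\big|\,\Omega\big]\preceq(1+\varepsilon)\,P(t-\Delta). \tag{5}$$

Since (5) is a matrix inequality, it also bounds the mean-square deviation of each task. Replacing $\beta$ by $\beta/T$ covers $T$ such time instants at once. No excitation condition is needed: if $|u_k(t)|\le u_{\max}$, then $\kappa=(\|\Gamma\|+NLTu_{\max}^2)/\lambda_{\min}(\Gamma)$ is valid up to time $T$.

### A. Information growth in the global model

The first lemma shows that a network of delay lines acquires little information per iteration, however many nodes it has.

**Lemma 1.** *If $0\le m<n$ and $\mathrm{cond}\,H(t)\le\kappa$ for $m\le t\le n$, then*

$$\log\frac{\det H(n)}{\det H(m)}\le 2Q(n-m)\log\kappa.$$

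*Proof.* By A1, $[G_q(t)]_{i+1,j+1}=[G_q(t-1)]_{ij}$. So deleting tap $0$ of every cluster from $H(t)$ gives the same matrix $H'$ as deleting tap $L-1$ of every cluster from $H(t-1)$. By eigenvalue interlacing,

$$\det H(t)\le\lambda_{\max}(H(t))^Q\det H',\qquad \det H(t-1)\ge\lambda_{\min}(H(t-1))^Q\det H'.$$

Interlacing also gives $\lambda_{\max}(H(t))\le\kappa\lambda_{\min}(H')\le\kappa^2\lambda_{\min}(H(t-1))$. Hence $\det H(t)\le\kappa^{2Q}\det H(t-1)$. ∎

### B. Behavior of the superposed signals

Consider first a single cluster with inputs $u_1,\dots,u_N$ satisfying A1. Let $X_k$ be the $n\times L$ Toeplitz matrix with rows $\mathbf u_k^T(1),\dots,\mathbf u_k^T(n)$. For some $\lambda\ge0$, suppose that

$$R=\lambda I+\sum_kX_k^TX_k\succ0,\qquad \mathrm{cond}\,R\le\kappa.$$

For unstructured $X_k$, the matrix $\sum_kX_kR^{-1}X_k^T$ can have norm $L$ even when $\kappa=1$. For delay lines it is much smaller.

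**Lemma 2.** $\displaystyle\sum_kX_kR^{-1}X_k^T\preceq29\log(e\kappa)\,I_n.$

We use the following published result, written here for sequences.

**Fact 1** ([18, Theorem 1.1]). *Let $(\gamma_j)_{j\ge0}$ be a square-summable sequence in a separable Hilbert space. For a summable scalar sequence $c$, put $h(c)=\sum_{i\ge0}\|\sum_{j\ge0}c_j\gamma_{i+j}\|^2$. Suppose that $h(c)\le a$ for all sequences $c_j=(1-|z|^2)^{1/2}z^j$ with $z\in\mathbb C$, $|z|<1$. Then $h(c)\le4e\,a\,\|c\|_2^2$ for all finitely supported $c$.*

*Proof of Lemma 2.*

*Step 1: reformulation.* Add a signal $u_0$ whose only nonzero sample is $u_0(1-L)=\sqrt\lambda$. Let $\mathcal H$ be the space of square-summable sequences $y(0),y(1),\dots$ in $\mathbb C^{N+1}$, and let $B$ be the backward shift, $(By)(j)=y(j+1)$. Put $f(j)=(u_k(n-j))_{k=0}^N$ and define

$$\Phi:\mathbb C^L\to\mathcal H,\qquad \Phi a=\sum_{i=0}^{L-1}a_iB^if.$$

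Then $\Phi^*\Phi=R$. So $\Pi=\Phi R^{-1}\Phi^*$ is the orthogonal projection onto $\mathcal K=\mathrm{range}\,\Phi$.

For a scalar sequence $c$, let $c\,e_k\in\mathcal H$ carry $c$ in component $k$ and zero elsewhere. If $c$ is a vector $x\in\mathbb R^n$ written in reverse order and padded with zeros, then $\Phi^*(c\,e_k)=X_k^Tx$ for $k\ge1$. It therefore suffices to prove, for real and finitely supported $c$, that

$$\sum_k\|\Pi(c\,e_k)\|^2\le29\log(e\kappa)\,\|c\|_2^2. \tag{6}$$

*Step 2: splitting the projection.* On $\mathcal K$ define $A=\Pi B$ and $Cy=y(0)$. The shift $B$ maps the hyperplane $\Phi\{a:a_{L-1}=0\}$ into $\mathcal K$. Hence

$$By=Ay+\varphi(y)g\qquad(y\in\mathcal K)$$

for a linear functional $\varphi$, possibly zero, and a finitely supported unit vector $g\perp\mathcal K$. It follows that

$$\|y\|^2=\|Cy\|^2+\|Ay\|^2+|\varphi(y)|^2. \tag{7}$$

Applying (7) to each $A^jy$ and summing gives $\sum_j\big(\|CA^jy\|^2+|\varphi(A^jy)|^2\big)\le\|y\|^2$.

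By induction, $B^jy=A^jy+\sum_{i<j}\varphi(A^iy)B^{j-1-i}g$. Evaluating at index $0$ gives $y=O_1y+O_2y$, where

$$(O_1y)(j)=CA^jy,\qquad (O_2y)(j)=\sum_{i<j}\varphi(A^iy)\,g(j-1-i).$$

As maps from $\mathcal K$ to $\mathcal H$, they satisfy $\|O_1\|\le1$ and therefore $\|O_2\|\le2$. Their sum is the inclusion map, so $\Pi=O_1^*+O_2^*$.

*Step 3: the term $O_2$.* Write $\hat y(z)=\sum_jy(j)z^j$ on the unit circle, with normalized Lebesgue measure. Then $\widehat{O_2y}=\psi_y\,\hat g$ for the scalar function $\psi_y(z)=\sum_i\varphi(A^iy)z^{i+1}$. By Parseval's identity and Cauchy–Schwarz,

$$|\langle O_2y,c\,e_k\rangle|^2\le\int|\psi_y|^2\|\hat g\|^2\cdot\int|\hat c|^2\frac{|\hat g_k|^2}{\|\hat g\|^2}\le4\|y\|^2\int|\hat c|^2\frac{|\hat g_k|^2}{\|\hat g\|^2}.$$

Taking the supremum over unit vectors $y$ and summing over $k$ gives $\sum_k\|O_2^*(c\,e_k)\|^2\le4\|c\|_2^2$.

*Step 4: a trace bound.* For $|z|<1$, put $A_z=(A-\bar zI)(I-zA)^{-1}$. We claim that

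$$\mathrm{tr}(I-A_z^*A_z)\le\log(e\kappa). \tag{8}$$

Let $U$ be the cyclic shift of $\mathbb C^L$. The matrix $\Phi^{-1}A\Phi$ agrees with $U$ on $\{a:a_{L-1}=0\}$. Hence $\Phi^{-1}A_z\Phi$ agrees with the unitary matrix $U_z=(U-\bar zI)(I-zU)^{-1}$ on the hyperplane $\mathcal U=(I-zU)\{a:a_{L-1}=0\}$.

Let the columns of $Y$ be an orthonormal basis of $\mathcal U$. The singular values $s_1,\dots,s_{L-1}$ of $A_z$ restricted to $\Phi\mathcal U$ satisfy

$$\prod_is_i^2=\frac{\det\big((U_zY)^*R\,U_zY\big)}{\det(Y^*RY)}\ge\frac1\kappa.$$

Indeed, by interlacing, both determinants lie between $\det R/\lambda_{\max}(R)$ and $\det R/\lambda_{\min}(R)$. So $\sum_i(1-s_i^2)\le-\sum_i\log s_i^2\le\log\kappa$. The remaining dimension of $\mathcal K$ contributes at most $1$ to the trace, which proves (8).

A direct expansion gives

$$I-A_z^*A_z=(1-|z|^2)(I-\bar zA^*)^{-1}(I-A^*A)(I-zA)^{-1}.$$

By (7), $I-A^*A\succeq C^*C$. Therefore

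$$(1-|z|^2)\,\|C(I-zA)^{-1}\|_F^2\le\log(e\kappa). \tag{9}$$

*Step 5: the term $O_1$.* For real $c$ we have $\sum_k\|O_1^*(c\,e_k)\|^2=\|C\hat c(A)\|_F^2$. Apply Fact 1 to $\gamma_j=CA^j(I-AA^*)^{1/2}$, with the Frobenius norm. By Step 2, this sequence is square-summable and $CA^i\to0$. For every summable $c$, the sum $h(c)$ telescopes:

$$h(c)=\sum_{i\ge0}\Big(\|CA^i\hat c(A)\|_F^2-\|CA^{i+1}\hat c(A)\|_F^2\Big)=\|C\hat c(A)\|_F^2.$$

So (9) is the hypothesis of Fact 1, and $\|C\hat c(A)\|_F^2\le4e\log(e\kappa)\|c\|_2^2$.

By Step 3 and the triangle inequality, the left side of (6) is at most $(2\sqrt{e\log(e\kappa)}+2)^2\|c\|_2^2$. Since $\log(e\kappa)\ge1$ and $(2\sqrt e+2)^2<29$, this proves (6). ∎

For a set of times $\mathcal T\subseteq\{1,\dots,n\}$, put $G_{\mathcal T}=\sum_k\sum_{t\in\mathcal T}\mathbf u_k(t)\mathbf u_k^T(t)$. Let $\tilde G_{\mathcal T}$ be the same matrix for the $r$ superposed signals.

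**Theorem 2.** *In the setting of Lemma 2, let $\alpha,\rho\in(0,1]$. Let $W$ be a fixed matrix with $W\succeq G_{\mathcal T}$ and $W\succeq\rho R$. Then $\pm(\tilde G_{\mathcal T}-G_{\mathcal T})\preceq\alpha W$, except with probability at most*

$$2L\exp\Big(-\frac{r\alpha^2\rho}{464\log(e\kappa)}\Big).$$

*In particular, taking $W=R$, any $r\ge464\,\alpha^{-2}\log(e\kappa)\log(2L/\beta)$ superpositions preserve $R$ within a factor $1\pm\alpha$ with probability at least $1-\beta$, for all values of $N$ and $n$.*

*Proof.* Let $Y_k$ consist of the rows of $X_kW^{-1/2}$ with index in $\mathcal T$, and put $\Lambda=29\log(e\kappa)/\rho$. The hypotheses and Lemma 2 give

$$\sum_kY_k^TY_k\preceq I,\qquad \sum_kY_kY_k^T\preceq\Lambda I. \tag{10}$$

Let $Y=\sum_k\xi_kY_k$ with independent standard Gaussian $\xi_k$, and let $Z=Y^TY$. Then $W^{-1/2}\tilde G_{\mathcal T}W^{-1/2}$ is the average of $r$ independent copies $Z_i$ of $Z$, and $EZ=W^{-1/2}G_{\mathcal T}W^{-1/2}$.

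By Wick's formula, $EZ^p$ is a sum over the $(2p-1)!!$ pairings of $2p$ positions. The term of a pairing is the sum of the products $Y_{k_1}^TY_{k_2}\cdots Y_{k_{2p-1}}^TY_{k_{2p}}$ in which paired indices are equal. Read from right to left, this term is a composition of $2p$ operators:

- the first member of a pair creates a tensor factor $\mathbb R^N$, by $x\mapsto\sum_kY_kx\otimes e_k$;
- the second member removes that factor, by $\sum_kx_k\otimes e_k\mapsto\sum_kY_kx_k$.

At odd positions $Y_k$ is replaced by $Y_k^T$, and each operator acts as the identity on the other tensor factors. By (10), all these operators have norm at most $\sqrt\Lambda$. The rightmost one creates with $Y_k$ and the leftmost one removes with $Y_k^T$, so these two have norm at most $1$. Hence

$$\|EZ^p\|\le(2p-1)!!\,\Lambda^{p-1}\le p!\,(2\Lambda)^{p-1}.$$

For $|s|\le1/(4\Lambda)$, this gives $Ee^{sZ}\preceq I+sEZ+4\Lambda s^2I$. By operator monotonicity of the logarithm, $\log Ee^{sZ}\preceq sEZ+4\Lambda s^2I$.

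Independent symmetric random matrices $\Xi_i$ satisfy $E\,\mathrm{tr}\exp(\sum_i\Xi_i)\le\mathrm{tr}\exp(\sum_i\log Ee^{\Xi_i})$ [21, Lemma 3.4]. Apply this to $sZ_1,\dots,sZ_r$ and the constant matrix $-srEZ$ to obtain

$$E\,\mathrm{tr}\exp\Big(s\sum_i(Z_i-EZ)\Big)\le L\,e^{4\Lambda rs^2}.$$

Markov's inequality with $s=\pm\alpha/(8\Lambda)$ bounds each of the two tails by $Le^{-r\alpha^2/(16\Lambda)}$. ∎

We return to $Q$ clusters. For $0\le m<n$, put $F=H(n)-H(m)$ and $\tilde F=\tilde H(n)-\tilde H(m)$. Call the pair $(m,n)$ *good* if

$$\pm(\tilde H(t)-H(t))\preceq\sqrt\theta\,H(t)\quad\text{for }t=m\text{ and }t=n, \tag{11}$$

$$\pm(\tilde F-F)\preceq\tfrac12\big(F+\theta H(n)\big), \tag{12}$$

and $\|\Omega\|^2\le2N$.

**Lemma 3.** *Let $0<\theta\le1$ and $\mathrm{cond}\,H(n)\le\kappa$. Suppose that $m=0$ or $\mathrm{cond}\,H(m)\le\kappa$. Then $(m,n)$ is good, except with probability at most*

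$$6QL\exp\Big(-\frac{r\theta}{7424\log(e\kappa)}\Big)+e^{-r/8}.$$

*Proof.* Put $R_q=G_q(n)+\lambda_{\min}(H(n))I$. Then $\mathrm{diag}\{R_q\}\preceq2H(n)$ and $\mathrm{cond}\,R_q\le\kappa+1$. Note that $\log(e(\kappa+1))\le2\log(e\kappa)$. Apply Theorem 2 in each cluster.

The choice $W=R_q$, $\rho=1$, $\alpha=\sqrt\theta/2$ gives (11) at time $n$. The same argument applies at time $m$, and for $m=0$ we have $\tilde H(0)=H(0)$.

The choice $\mathcal T=\{m+1,\dots,n\}$, $W=G_{\mathcal T}+\theta R_q/2$, $\rho=\theta/2$, $\alpha=1/2$ gives (12).

Finally, $r\|\Omega\|_F^2$ is chi-squared with $rN$ degrees of freedom. It exceeds $2rN$ with probability at most $(2/e)^{rN/2}\le e^{-r/8}$. ∎

This already has a consequence that needs no statistical model.

**Corollary 1.** *Assume A1, A4 and $\mathrm{cond}\,H(n)\le\kappa$, and let the responses be arbitrary. With probability at least $1-\beta$, all nodes can compute $\hat w(n)$ to relative error $\delta\le1/2$ in the $H(n)$-norm, each sending $O\big(Qn\log(e\kappa)\log(QL/\beta)+QL\log(1/\delta)\big)$ numbers in total.*

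*Proof.* Use Lemma 3 with $\theta=1/9$ and $r=O(\log(e\kappa)\log(QL/\beta))$. The eigenvalues of $\tilde H(n)^{-1}H(n)$ then lie in $[3/4,3/2]$. So each update $w\leftarrow w+\tilde H(n)^{-1}[b(n)-H(n)w]$ at least halves the error, at the cost of one sum of $QL$-vectors. ∎

### C. Mean-square error behavior analysis

In Lemmas 4 and 5, $\theta\le1/64$, the matrix $\Omega$ is fixed, and $(m,n)$ is good. By (11),

$$\tfrac89P(t)\preceq\tilde H(t)^{-1}\preceq\tfrac87P(t)\qquad(t=m,n). \tag{13}$$

The next lemma says that the subspaces $\mathcal V(\tau)$ are small, and that little was learned outside them between times $m$ and $n$.

**Lemma 4.**

*(a) If $\tau\ge1$ and $a\perp\mathcal V(\tau)$, then $a^TP(m)a\le3\tau\,a^TP(n)a$.*

*(b) If $a\perp\mathcal V(\theta)$, then $a^TP(m)a\le(1+6\theta)\,a^TP(n)a$.*

*(c)* $\displaystyle 2\dim\mathcal V(\theta)+\sum_{s\ge0}\dim\mathcal V(2^s)\le\frac{13}{\theta}\log\frac{\det H(n)}{\det H(m)}.$

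*Proof.* Take generalized eigenvectors $x_i$ of $(\tilde F,\tilde H(m))$ that are orthonormal for $\tilde H(m)$, with eigenvalues $\tilde\nu_i$. Then

$$\tilde H(m)^{-1}=\sum_ix_ix_i^T,\qquad \tilde H(n)^{-1}=\sum_i\frac{x_ix_i^T}{1+\tilde\nu_i}.$$

If $a\perp\mathcal V(\tau)$, then $a^Tx_i=0$ whenever $\tilde\nu_i>\tau$.

(a) It follows that $a^T\tilde H(m)^{-1}a\le(1+\tau)\,a^T\tilde H(n)^{-1}a$. Now use (13) and $\frac97(1+\tau)\le3\tau$.

(b) Put $p=a^TP(m)a$, $y=P(m)a$ and $x=\tilde H(m)^{-1}a$. The expansion above and (11) give

$$x^T\tilde Fx\le\tfrac87\theta p,\qquad x^TH(m)x\le\tfrac{64}{49}p,\qquad (x-y)^TH(m)(x-y)\le\tfrac{64}{49}\theta p.$$

By (12), $(1-\theta)F\preceq2\tilde F+\theta H(m)$. So $x^TFx\le\frac{64}{63}\big(\frac{16}7+\frac{64}{49}\big)\theta p\le3.65\,\theta p$. Therefore

$$a^TP(n)a\ge2a^Tx-x^TH(n)x=p-(x-y)^TH(m)(x-y)-x^TFx\ge(1-5\theta)p.$$

Finally, $(1-5\theta)(1+6\theta)\ge1$.

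(c) By (12), $\tilde F\preceq\frac{3+\theta}2F+\frac\theta2H(m)$. For $\tau\ge\theta$ and $x\in\mathcal V(\tau)$ we have $x^T\tilde Fx\ge\frac78\tau\,x^TH(m)x$, and hence $x^TFx\ge\frac\tau5\,x^TH(m)x$.

Let $\nu_i\ge0$ be the generalized eigenvalues of $(F,H(m))$. By the Courant–Fischer theorem, $\dim\mathcal V(\tau)\le\#\{i:\nu_i\ge\tau/5\}$. An index $i$ is counted for at most $7\log(1+\nu_i)$ of the thresholds $1,2,4,\dots$. It is counted for the threshold $\theta$ only if $1\le6\theta^{-1}\log(1+\nu_i)$. The claim follows, since $7+12/\theta\le13/\theta$ and $\prod_i(1+\nu_i)=\det H(n)/\det H(m)$. ∎

**Lemma 5.** *Let $w_{\rm in}$ be linear in the responses up to time $m$, with error covariance at most $\gamma P(m)$, where $1\le\gamma\le2$. Then $\mathrm{Refine}(m,n,w_{\rm in})$ is linear in the responses up to time $n$, and its error covariance is at most $\gamma(1+18\theta)P(n)$.*

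*Proof.* The subspaces depend only on the inputs and on $\Omega$, so all iterates are linear in the responses. We drop the argument $n$. For a random vector $e$, define the norm

$$\|e\|_*=\sup_{c\ne0}\Big(\frac{E(c^Te)^2}{c^TPc}\Big)^{1/2}.$$

A fixed matrix $X$ satisfies $\|Xe\|_*\le\|H^{1/2}XH^{-1/2}\|\,\|e\|_*$. By (3), every iterate satisfies

$$\|w^\star-w\|_*^2=1+\|\hat w-w\|_*^2. \tag{14}$$

*The first update.* Put $\tilde K=\tilde K(2^S)$, $\tilde\Pi=I-\tilde K\tilde H$ and $\zeta=\tilde b-\tilde Hw^\star$. After Step 1 of Algorithm 1,

$$w^\star-w=\tilde\Pi(w^\star-w_{\rm in})-\tilde K\zeta.$$

The matrix $\tilde\Pi$ annihilates $\mathcal V(2^S)$, so $\tilde\Pi^Tc\perp\mathcal V(2^S)$ for every $c$. Also $\tilde\Pi\tilde H^{-1}\tilde\Pi^T=\tilde H^{-1}-\tilde K$, so (13) gives $\tilde\Pi P\tilde\Pi^T\preceq\frac97P$. By Lemma 4(a),

$$\|\tilde\Pi(w^\star-w_{\rm in})\|_*^2\le\tfrac{54}7\,2^S.$$

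Next, $\zeta=\mathrm{col}\{\sum_{i,t}\tilde{\mathbf u}_{q,i}(t)\tilde v_{q,i}(t)\}-(\Gamma\otimes I_L)w^\star$. The stacked virtual noise has covariance at most $\|\Omega\|^2I\preceq2^SI$. Hence $E\zeta\zeta^T\preceq2^S\tilde H$. Since $\tilde K\tilde H\tilde K=\tilde K\preceq\frac87P$, we get $\|\tilde K\zeta\|_*^2\le\frac87\,2^S$.

Because $\sqrt{54/7}+\sqrt{8/7}<4$, equation (14) shows that $\|\hat w-w\|_*\le4\cdot2^{S/2}$ after Step 1.

*The remaining updates.* Define $K(\tau)$ like $\tilde K(\tau)$, with $H$ in place of $\tilde H$. Put

$$\Pi_\tau=I-K(\tau)H,\qquad Z_\tau=(K(\tau)-\tilde K(\tau))H.$$

An update with threshold $\tau$ maps $e=\hat w-w$ to $(\Pi_\tau+Z_\tau)e$. Here $\Pi_\tau$ is a projection with kernel $\mathcal V(\tau)$, and

$$\Pi_\tau P\Pi_\tau^T\preceq P,\qquad \Pi_\tau Z_\tau=Z_\tau\Pi_\tau=0.$$

By (11), $K(\tau)/(1+\sqrt\theta)\preceq\tilde K(\tau)\preceq K(\tau)/(1-\sqrt\theta)$. Since $H^{1/2}K(\tau)H^{1/2}$ is an orthogonal projection,

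$$\|H^{1/2}Z_\tau H^{-1/2}\|\le\tfrac87\sqrt\theta\le\tfrac17.$$

The subspaces are nested, so all earlier corrections lie in $\mathcal V(\tau)$. Thus $\Pi_\tau e=\Pi_\tau e_{\rm in}$, where $e_{\rm in}=\hat w-w_{\rm in}$. By (3), $Ee_{\rm in}e_{\rm in}^T\preceq\gamma P(m)-P$. Lemma 4(a) and (b), applied to $a=\Pi_\tau^Tc$, now give

$$\|\Pi_\tau e_{\rm in}\|_*^2\le6\tau\quad(\tau\ge1),\qquad \|\Pi_\theta e_{\rm in}\|_*^2\le\gamma(1+6\theta)-1.$$

By downward induction on $s$, after the update with $\tau=2^s$ we have

$$\|e\|_*\le\sqrt6\cdot2^{s/2}+\tfrac47\cdot2^{(s+1)/2}\le4\cdot2^{s/2}.$$

So $\|e\|_*\le4$ before the last two updates. Together they apply $\Pi_\theta+Z_\theta^2$, and the final error satisfies

$$\|e\|_*\le\sqrt{\gamma(1+6\theta)-1}+\tfrac{256}{49}\,\theta.$$

The square root is at most $1.09$. Hence $1+\|e\|_*^2\le\gamma(1+6\theta)+12\theta\le\gamma(1+18\theta)$, and (14) completes the proof. ∎

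*Proof of Theorem 1.* The algorithm uses $2Qr+(J+1)M_0$ lanes, which gives the value of $M$. Its subspaces and timing do not depend on the responses, so it is linear. If $t<\Delta$, then $w(t)=0$ and (5) holds by A3.

Otherwise put $n_0=[t]_0$ and $n_{j+1}=[n_j]_{j+1}$. The output at time $t$ comes from a chain of at most $J+1$ calls, where the call at level $j$ starts at $n_j$. The last call of the chain has $m=0$ and input $0$. For $j<J$ we have $n_j-n_{j+1}<4T_j$, so

$$n_j>t-4\cdot2^jT_0\ge t-4L\Delta.$$

Thus Lemma 3 applies to every call in the chain. If $C_0$ is large enough, all their pairs are good with probability at least $1-\beta$. Assume this event.

We check that none of these calls is abandoned. Let $p$ be the total length of the vectors summed in a call at level $j$. If $j<J$, Lemmas 1 and 4(c) give $p\le104\,\theta^{-1}QT_j\log\kappa$. If $j=J$, then $p\le(S+2)QL\le QT_J$. In both cases $p/M_0\le T_j/2$ by (4). The call waits at most $2D+1$ iterations for the superposed signals and then performs $S+2$ sums. Its duration is therefore at most

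$$(2D+1)(S+3)+p/M_0\le T_0/2+T_j/2\le T_j.$$

The input $0$ has error covariance $P(0)$. Apply Lemma 5 along the chain, from the highest level down. This is allowed because $(1+18\theta)^{J+1}\le e^{18\varepsilon/64}\le1+\varepsilon\le2$. The error covariance of $w(t)$ is then at most $(1+\varepsilon)P(n_0)$. Since $n_0>t-\Delta$, this proves (5). ∎

## IV. Lower Bounds on the Communication Load

Say that a strategy is *$(\varepsilon,\Delta)$-accurate* at a node if, at each time $t$, that node's estimate of the whole vector $w^\star$ has error covariance at most $(1+\varepsilon)P(t-\Delta)$, for at least one outcome of the strategy's random choices. The bounds below hold even if all inputs are known to all nodes in advance.

**Theorem 3.** *Let $\varepsilon\in(0,1]$ and $\Gamma=I$.*

*(a) For every $\kappa\ge3$ there are a network satisfying A1–A4, and inputs with $\mathrm{cond}\,H(t)\le\kappa$ for all $t$, such that every linear strategy that is $(\varepsilon,\Delta)$-accurate at all nodes has*

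$$M\ge\frac{QL}{\Delta+1+4\varepsilon L/\log\kappa}.$$

*(b) If the regressors need not have the shift structure, there is an example with $\mathrm{cond}\,H(t)=1$ for all $t$ in which every such strategy has $M\ge QL/(\Delta+1)$.*

*Both networks can be taken to have diameter at most two.*

*Proof.* Put $\gamma=1+2\varepsilon$. In both examples, the nodes described below are joined in any connected way, for instance as a complete graph. One more node, with zero input, is attached to them as a leaf. We first show that

$$H(t)=\gamma H(t-h)\ \text{ for some }t\ge h\ge1\quad\Longrightarrow\quad M(\Delta+h)\ge QL. \tag{15}$$

At time $t+\Delta$, the leaf's estimate is linear in three groups of variables: all responses up to time $t-h$, its own later responses, and at most $M(\Delta+h)$ numbers received later. Its own responses are pure noise. So the best linear estimate from the first two groups has error covariance $P(t-h)=\gamma P(t)$. The third group reduces this by a matrix of rank at most $M(\Delta+h)$. If that number is below $QL$, some $a\ne0$ has error variance at least $\gamma\,a^TP(t)a$, which contradicts accuracy. This proves (15).

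(a) Let $N_0=\min\{L,\lfloor\log\kappa/\log\gamma\rfloor\}\ge1$ and $h=\lceil L/N_0\rceil$. Then $h\le1+4\varepsilon L/\log\kappa$. Give each cluster $N_0$ nodes. For $j=0,1,\dots$, node $j\bmod N_0$ of each cluster receives an impulse of energy $\gamma^{j+1}-\gamma^j$ at time $1+jh$.

Impulses at the same node are at least $L$ samples apart, so $H(t)$ is diagonal. Its entry for tap $i$ is $\gamma^{\lceil\max(t-i,0)/h\rceil}$. Hence $\mathrm{cond}\,H(t)\le\gamma^{N_0}\le\kappa$, and $H(t)=\gamma H(t-h)$ for $t\ge L+h$. Now apply (15).

(b) Give each cluster $L$ nodes. At time $1$ their regressors are the $L$ coordinate vectors multiplied by $\sqrt{2\varepsilon}$, and afterwards they are zero. Then $H(t)=\gamma I$ for $t\ge1$. Apply (15) with $t=h=1$. ∎

The factor $\log\kappa$ is also necessary in Theorem 2, even if the virtual signals are chosen with full knowledge of the data.

**Proposition 1.** *For $1\le p<L$ there is a single cluster with $R=I+G(p)$ and $\mathrm{cond}\,R=4^p$ that has the following property. If any $r$ signals satisfying A1 have a normal matrix $\tilde G$ with $\pm(\tilde G-G(p))\preceq R/2$, then $r\ge p$.*

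*Proof.* For $k=1,\dots,p$, give node $k$ one impulse of energy $4^k-4^{k-1}$ at time $k$. Then $R=\mathrm{diag}(4^{\max(p-i,0)})$. Put $\tilde R=I+\tilde G$. Denote the principal blocks on taps $0,\dots,p-1$ and on taps $1,\dots,p$ by the subscripts $0$ and $1$. Since $R_0=4R_1$,

$$\tilde R_0-\tilde R_1\succeq\tfrac12R_0-\tfrac32R_1=\tfrac12R_1\succ0.$$

By the shift identity in the proof of Lemma 1, the left side is a principal block of the sum of the outer products of the $r$ final regressors. Its rank is therefore at most $r$. ∎

We draw three observations from these results.

- For $\kappa\ge3$ and $\Delta+1\le\varepsilon L/\log\kappa$, Theorem 3(a) gives $M\ge Q\log\kappa/(5\varepsilon)$. So for long filters, Algorithm 2 is worst-case optimal among linear strategies that deliver all tasks, up to a factor $O(\log L\,\log(QL/\beta))$. Up to that factor, the excess error $\varepsilon$ scales as $Q\log\kappa/M$. It is not governed by the fraction $M/L$ of coefficients that are shared.
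- Correlated inputs cost only the logarithm of the eigenvalue spread. By Theorem 3(b), the saving over a load of order $L$ is due to the shift structure.
- Theorem 1 is a scaling result. Its constants are large, and Algorithm 2 solves eigenvalue problems of size $QL$. It is not meant to replace partial diffusion APA in a small network such as the one simulated in [5].

## V. Conclusions

We studied multi-task networks of tapped delay lines that start from rest, with known second-order statistics for the noise and the tasks, and with error-free links. A number of transmissions per iteration that is polylogarithmic in the filter length is enough to follow centralized RLS within a factor $1+\varepsilon$, with a delay that depends only on the network. For long filters and linear strategies that deliver all tasks to all nodes, the dependence on $Q$, $\kappa$ and $\varepsilon$ is optimal up to logarithmic factors in $QL/\beta$.

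Three questions remain open: whether those factors and the factor $\log N$ in the delay can be removed, whether the factor $Q$ is needed when each node wants only its own task, and how many bits each transmitted number requires.
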